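\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\vphi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\pl}{\partial}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA}{Theorem A}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{On conical points and branching of ridges\\ of a solution to Newton's least resistance problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $u$ minimize $\int_\Om(1+|\nabla u|^2)^{-1}dx$ among concave functions $u:\Om\to[0,M]$ on a planar convex domain. In 2022 Plakhov found two inequalities for the dihedral angle at a ridge point of the graph of $u$, and left open the study of conical points.

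We treat all singular points over the interior of $\Om$. The tangent cone at a conical point consists, up to a set of zero area, of planar faces, and each of its edges obeys Plakhov's inequalities. Below the top level exactly one edge goes up. On all edges going down, with at most one exception, one of the inequalities becomes an equality. For ridge points we obtain a new, nonlocal necessary condition, and we show that every edge of every tangent cone is tangent to a curve of singular points.
\end{abstract}

\section{Introduction}

In the \emph{Principia}, Newton asked which convex body of revolution of given length and width meets the least resistance in a rarefied medium of elastically reflected particles. Buttazzo and Kawohl \cite{BK} removed the symmetry assumption and arrived at the following problem.

\begin{quote}
Given a compact convex set $\Om\subset\R^2$ with nonempty interior and a number $M>0$, minimize
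$$
F(u)=\int_\Om f(\nabla u(x))\,dx,\qquad f(p)=\frac1{1+|p|^2},
$$
over all concave functions $u:\Om\to[0,M]$.
\end{quote}

A solution exists, and its gradient omits the set $0<|p|<1$ \cite{BFK}. For a circular base it is not radial \cite{BrFK}. It is strictly concave on no open set \cite{LP}, and it is determined by the singular points of the \emph{optimal body} $\{(x,z):x\in\Om,\ 0\le z\le u(x)\}$ \cite{Pdef}. It is therefore natural to ask what these points look like.

From now on $u$ is a solution, and we consider only points $r_0=(x_0,u(x_0))$ with $x_0\in\inter\Om$. A singular point is a \emph{ridge point} if the tangent cone of the body at it is a dihedral angle, and a \emph{conical point} otherwise. After a rotation about the $z$-axis, the outward normals to the faces of a dihedral angle can be written as
\begin{equation}\label{normals}
(-\sin\vphi_i,\ \cos\vphi_i\sin\theta,\ \cos\vphi_i\cos\theta),\qquad i=1,2,
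\end{equation}
where $0\le\theta<\pi/2$ is the inclination of the edge and $-\pi/2<\vphi_2<\vphi_1<\pi/2$. Our starting point is Theorem 1 of \cite{P}, whose three cases can be combined as follows.

\begin{theoremA}[Plakhov]
At a ridge point of an optimal body,
\begin{equation}\label{Pl}
2\vphi_1+\vphi_2\le\pi/2,\qquad \vphi_1+2\vphi_2\ge-\pi/2,
\end{equation}
and each of the two normals is either vertical or makes an angle of at least $\pi/4$ with the vertical.
\end{theoremA}

Less is known about conical points. Plakhov \cite{Ploc} determined the limit of the surface area measure of a small cap at such a point of an arbitrary convex body. Lokutsievskiy, Wachsmuth and Zelikin \cite{LWZ} showed, for a circular base, that an optimal surface cannot contain a conical patch spanned by a vertex and an arc of $\pl\Om$ if a certain inequality holds. Below we make no assumptions on $\Om$, on $M$, or on the surface near the point.

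Let $T$ be the tangent cone at a conical point $r_0$. A \emph{face} of $T$ is a two-dimensional intersection of $T$ with a plane of support. An \emph{edge} is a ray from $r_0$ that lies in more than one plane of support. Along an edge, $T$ is tangent to a dihedral angle, so every edge has its own angles $\theta,\vphi_1,\vphi_2$. An edge is \emph{ascending}, \emph{horizontal} or \emph{descending} according to the behavior of $z$ along the ray. We call it \emph{critical} if equality holds in one of the inequalities \eqref{Pl}.

The main result is the following.

\begin{theorem}\label{t1}
Let $T$ be the tangent cone at a conical point $r_0=(x_0,u(x_0))$ of an optimal body.

(a) The conclusion of Theorem A holds for every edge of $T$.

(b) If $u(x_0)<M$, then $T$ has exactly one ascending edge and no horizontal edge. If $u(x_0)=M$, then $T$ has one or two horizontal edges and no ascending edge.

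(c) All descending edges of $T$, with at most one exception, are critical.

(d) $T$ has no curved part: its faces cover $\pl T$ up to a set of zero area.

(e) Either $T$ has a critical descending edge, or $u(x_0)=M$ and $T$ is a trihedral angle with one horizontal face and two faces inclined at $\pi/4$.
\end{theorem}

The second theorem applies to ridge points as well. At a ridge point, both rays of the edge of the dihedral angle are counted as edges.

\begin{theorem}\label{t2}
Let $r_0$ be a ridge point or a conical point of an optimal body.

(a) Let $a$ and $c$ be linearly independent gradients of planes of support at $r_0$. Suppose that the gradient $b$ of $u$ at some regular point, anywhere in $\inter\Om$, lies strictly inside the angle spanned by $a$ and $c$. Then
\begin{equation}\label{three}
\big||b|^2-|q|^2\big|\ \ge\ |b-q|\sqrt{1+|q|^2}\qquad\text{for } q=a \text{ or for } q=c.
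\end{equation}

(b) Every edge of the tangent cone is the tangent ray at $r_0$ of a Lipschitz curve of singular points starting at $r_0$. Ridge points of this curve accumulate at $r_0$, and their dihedral angles converge to that of the edge.
\end{theorem}

\begin{remark}
We shall see that \eqref{Pl} is equivalent to the inequality opposite to \eqref{three}, written for the gradients of the two faces in both orders. The equalities in Theorem \ref{t1}(c) arise where these two opposite constraints meet.
\end{remark}

Thus singular points are never isolated, and a ridge cannot end at a point where its two faces are still distinct. At a conical point below the top level, one singular direction leads up and at least two lead down: ridges may split on the way down, but cannot merge at a nonzero angle.

On the basis of the computations in \cite{W}, Plakhov conjectured that if $\Om$ is a disc and the top level set has nonempty interior, then all singular points below the top level are ridge points with $\theta\ne0$ and $\vphi_1=-\vphi_2$ \cite[Conjecture 1]{P}. It turns out that the absence of conical points follows from the rest of the conjecture.

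\begin{corollary}\label{cor}
For any $\Om$ and $M$, if $\vphi_1=-\vphi_2$ at all ridge points below the top level, then there are no conical points below the top level.
\end{corollary}

\begin{remark}
We do not prove the conjecture itself. We also do not know whether conical points below the top level occur for some $\Om$, or whether the number of faces in Theorem \ref{t1} is always finite. By claim (c), if there are infinitely many edges, then their angles $|\vphi_1|$ and $|\vphi_2|$ tend to $\pi/6$.
\end{remark}

The proofs use two variations. The first removes some of the tangent planes. Buttazzo, Ferone and Kawohl \cite{BFK} removed the planes of slope between $0$ and $1$; see also \cite{LZ}. The point here is that the gradient jump at a singular point acts as a wall, behind which many other sets of planes can be removed. The second variation cuts the body near a vertex. Cutting by a plane is Plakhov's method \cite{Pgen,P}. We cut by a general concave surface and evaluate the result with the dual formula of Lokutsievskiy and Zelikin \cite{LZ}. This leads to a quadratic inequality for concave functions vanishing on the boundary, of the kind studied in \cite{PP}. The curve in Theorem \ref{t2}(b) is constructed as in Albano and Cannarsa \cite{AC}. Theorem A is used only in the ridge case of Theorem \ref{t2}(b).

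\section{Singular points in the plane of gradients}

Since $f$ has its strict maximum at $0$, a solution is not constant in $\inter\Om$. Hence it is positive there. Also $\sup u=M$, because multiplying $u$ by a number greater than 1 decreases $F$.

For $x\in\inter\Om$ let $K(x)$ be the superdifferential of $u$, that is, the compact convex set of gradients of the planes of support at $(x,u(x))$. Let $G$ be the closure of the set of gradients of $u$ at regular points. We use the following standard facts \cite[\S\S24, 25]{R}. The map $K$ is locally bounded, has closed graph, and satisfies
\begin{equation}\label{mono}
(p-p')\cdot(x-x')\le0\qquad\text{for } p\in K(x),\ p'\in K(x').
\end{equation}
Every extreme point of $K(x)$ belongs to $G$. If concave functions converge pointwise on an open convex set, then their gradients converge almost everywhere.

Put $K=K(x_0)$. The tangent cone at $r_0$ is a translate of the subgraph of
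$$
u_0(x)=\min_{p\in K}p\cdot x .
$$
The set $K$ is a segment at a ridge point and has interior points at a conical point. We have $0\in K$ if and only if $u(x_0)=M$.

A \emph{side} of $K$ is a maximal nondegenerate segment in $\pl K$, and a \emph{corner} is a point of $\pl K$ with more than one line of support. At a conical point, faces of the cone correspond to corners: a face lies over the angle formed by the inward normals at the corner. Edges correspond to sides: an edge lies over the inward normal $n$ of the side and has slope $p\cdot n$, where $p$ is any point of the side. Thus an edge ascends if the line of the side strictly separates $0$ from $\inter K$, and it is horizontal if this line contains $0$.

Consider the Weierstrass excess
$$
E(p,q)=f(q)-f(p)-\nabla f(p)\cdot(q-p).
$$
Write $q=p+\rho\omega$ with $\rho>0$ and $|\omega|=1$. A direct computation gives
\begin{align}
\frac{E(p,q)}{f(p)^2f(q)}&=(|p|^2-|q|^2)^2-(1+|q|^2)\,|p-q|^2\label{E1}\\
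&=\rho^2\big[\,4(p\cdot\omega)^2-1-|p|^2+2\rho\,p\cdot\omega\,\big].\label{E2}
\end{align}
We call the direction $\omega$ \emph{positive}, \emph{null} or \emph{negative} at $p$ according to the sign of the second derivative
\begin{equation}\label{second}
f_{\omega\omega}(p)=2f(p)^3\big[\,4(p\cdot\omega)^2-1-|p|^2\,\big].
\end{equation}

Take a line at distance $\tan\theta$ from the origin, and let $\tau$ be the length coordinate on it, counted from the point nearest to the origin. On this line $f=(\cos^{-2}\theta+\tau^2)^{-1}$. The planes whose gradients lie on the line have normals of the form \eqref{normals}, with $\tau=\tan\vphi/\cos\theta$. In this way angles $\theta,\vphi_1,\vphi_2$ are assigned to every segment. We call the segment \emph{admissible} if they satisfy \eqref{Pl}.

\begin{lemma}\label{lseg}
Let $L$ be an affine function equal to $f$ at the points $a\ne c$. The following are equivalent:

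(i) $[a,c]$ is admissible;

(ii) $E(a,c)\le0$ and $E(c,a)\le0$;

(iii) $f\ge L$ on $[a,c]$;

(iv) $f>L$ on $(a,c)$.

An admissible segment is critical if and only if equality holds in one of the inequalities (ii). Its direction is negative at some point of it. If $a\cdot(c-a)>0$, its direction is negative at $a$.
\end{lemma}

\begin{proof}
For two points $p,q$ of the line, the bracket in \eqref{E2} equals
$$
\tau_p^2+2\tau_p\tau_q-\cos^{-2}\theta=-\frac{\cos(2\vphi_p+\vphi_q)}{\cos^2\theta\,\cos^2\vphi_p\,\cos\vphi_q}.
$$
So $E(p,q)\le0$ means $|2\vphi_p+\vphi_q|\le\pi/2$, with simultaneous equalities. Since $\vphi_1+2\vphi_2<2\vphi_1+\vphi_2$, this proves the equivalence of (i) and (ii) and the claim on critical segments.

On the line, $(f-L)/f$ is a nonzero polynomial of degree at most 3. It is therefore equal to $(\tau-\tau_a)(\tau_c-\tau)\lambda(\tau)$ with an affine $\lambda\not\equiv0$. The derivative of $f-L$ at $a$ toward $c$ is $-E(a,c)/|c-a|$, and similarly at $c$. Thus each of (ii), (iii), (iv) says that $\lambda\ge0$ at both ends.

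The last two claims follow from (iv), and from (ii) and \eqref{E2}, respectively.
\end{proof}

Write $q\preceq p$ if $p\cdot(q-p)\le0$ and $E(p,q)\ge0$. This is a closed condition on the pair $(p,q)$. For $|p|\ge1$ define the open set
$$
\Lambda(p)=\{q:\ p\cdot(q-p)<0,\ E(p,q)>0\}.
$$

\begin{lemma}\label{lloop}
(a) If $q\preceq p$ and $q\ne p$, then $p\cdot(q-p)<0$ and $|q|<|p|$.

(b) The set $\Lambda(p)$ is bounded and convex, and $E(p,\cdot)=0$ on its boundary. It contains the open segment $(0,p)$, and it contains $0$ if and only if $|p|>1$.
\end{lemma}

\begin{proof}
(a) The bracket in \eqref{E2} is nonnegative and $p\cdot\omega\le0$. This forces $p\cdot\omega<0$ and $\rho<2|p\cdot\omega|$. Hence $|q|^2-|p|^2=\rho(2p\cdot\omega+\rho)<0$.

(b) Boundedness and the claim on the boundary follow from (a). On any line, $E(p,\cdot)/f$ is a nonzero polynomial of degree at most 3. If the line met $\Lambda(p)$ in more than one interval, this polynomial would have four roots, counted with multiplicity. So $\Lambda(p)$ is convex. Finally, for $q=tp$ with $0\le t<1$ the bracket in \eqref{E2} equals $(1+2t)|p|^2-1$.
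\end{proof}

\section{Two variations of an optimal body}

\subsection{Removing tangent planes}

For $p\in\R^2$ let
$$
\ell_p(x)=p\cdot x+\sup_{y\in\Om}\,(u(y)-p\cdot y)
$$
be the least affine majorant of $u$ with gradient $p$. For $x\in\inter\Om$ the function $p\mapsto\ell_p(x)$ is convex and tends to $+\infty$ at infinity. Its minimum equals $u(x)$ and is attained exactly on $K(x)$.

If $p\in K(x_0)$, then $\ell_p(x)=u(x_0)+p\cdot(x-x_0)$. Therefore, if $a,c\in K(x_0)$ and $p\in(a,c)$, then $\ell_p$ is a proper convex combination of $\ell_a$ and $\ell_c$. In particular, \emph{such a point $p$ is not the gradient of $u$ at a regular point}: if $\ell_p$ touches $u$ somewhere, so do $\ell_a$ and $\ell_c$.

\begin{lemma}\label{lrem}
Let $O$ be a bounded open set not containing $0$, and let $L$ be an affine function with $f>L$ in $O$. Suppose that either $f=L$ on $\pl O$, or $f=L$ on $\pl O\setminus(a,c)$ for some segment $[a,c]\subset K(x_0)$ disjoint from $O$. Then $O\cap G=\emptyset$.
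\end{lemma}

\begin{proof}
Put $\tilde u=\inf_{p\notin O}\ell_p$. This function is concave and $u\le\tilde u\le\ell_0=M$, so it is a competitor.

Let both $u$ and $\tilde u$ be differentiable at $x\in\inter\Om$. If $\nabla u(x)\notin O$, then $\tilde u(x)=u(x)$ and $\nabla\tilde u(x)=\nabla u(x)$. If $\nabla u(x)\in O$, then by convexity in $p$ the infimum is attained at some $p\in\pl O$, and $\nabla\tilde u(x)=p$. This $p$ cannot lie in $(a,c)$. Otherwise both $\ell_a$ and $\ell_c$, which majorize $\tilde u$, would touch it at $x$. Consequently $(f-L)(\nabla\tilde u)=0$ almost everywhere on the set $A=\{x:\nabla u(x)\in O\}$.

It also follows that $\tilde u-u$ is Lipschitz in $\inter\Om$ with constant $D=\operatorname{diam}O$. Let us check that it tends to zero at the boundary. Take $x\in\inter\Om$ and $p\in K(x)$, and let $n$ be the unit vector directed from $x$ to a nearest point of $\pl\Om$. If $p\notin O$, then $\tilde u(x)=u(x)$. Otherwise $p-Dn\notin O$, and
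$$
\tilde u(x)\le\ell_{p-Dn}(x)\le u(x)+D\sup_{y\in\Om}n\cdot(y-x)=u(x)+D\dist(x,\pl\Om).
$$
Thus $\int_\Om\nabla(\tilde u-u)\,dx=0$, and so
$$
0\le F(\tilde u)-F(u)=-\int_A(f-L)(\nabla u)\,dx .
$$
Hence $A$ has measure zero, and $\tilde u=u$ in $\inter\Om$. But at a regular point with $\nabla u(x)\in O$ we would have $\tilde u(x)>u(x)$. So there are no such points, and since $O$ is open, $O\cap G=\emptyset$.
\end{proof}

When $L$ is the tangent plane of $f$ at $p$, we have $f-L=E(p,\cdot)$. Taking $O=\Lambda(p)$ with $|p|=1$, we recover the result of \cite{BFK}:
\begin{equation}\label{slope}
b\in G,\ b\ne0\quad\Longrightarrow\quad|b|\ge1 .
\end{equation}
The next two lemmas make use of the wall $[a,c]$.

\begin{lemma}\label{lgap}
If a segment $[a,c]\subset K(x_0)$ is admissible, then $(a,c)\cap G=\emptyset$.
\end{lemma}

\begin{proof}
Let $L_0$ be an affine function equal to $f$ at $a$ and $c$. On either side of the line $ac$, take an open triangle $\Delta$ with base $[a,c]$ that does not contain $0$. Let $y$ be the signed distance to this line, positive in $\Delta$. The function $f-L_0$ is Lipschitz and vanishes at $a$ and $c$. Hence for large $k$ we have $f\le L:=L_0+ky$ on the two other sides of $\Delta$. Lemma \ref{lrem} applies to $O=\Delta\cap\{f>L\}$.

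By Lemma \ref{lseg}(iv), the two sets $O$ obtained in this way form, together with $(a,c)$, a neighborhood of $(a,c)$. This neighborhood contains no gradient of $u$ at a regular point.
\end{proof}

\begin{lemma}\label{lthree}
Let $b\in G\setminus\{0\}$. Let $a,c\in K(x_0)$ lie strictly on opposite sides of the line $\R b$, and let $[a,c]$ cross this line at the point $tb$.

(a) If $0\le t<1$, then $a\preceq b$ or $c\preceq b$.

(b) If $t>1$, then $E(b,a)\ge0$ or $E(b,c)\ge0$.
\end{lemma}

\begin{proof}
(a) Suppose that neither relation holds. Then neither holds for $b'=(1+\eps)b$ with small $\eps>0$, so $a$ and $c$ lie outside the closure of $\Lambda(b')$. By \eqref{slope}, $|b'|>1$, and by Lemma \ref{lloop}, $\Lambda(b')$ contains both $b$ and $tb$. By convexity, its closure meets the line $ac$ in a subset of $(a,c)$.

Let $O$ be the part of $\Lambda(b')$ lying strictly on the same side of the line $ac$ as $b$. Then $0\notin O$, and Lemma \ref{lrem} applies with $f-L=E(b',\cdot)$. This contradicts $b\in O\cap G$.

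(b) Suppose that both numbers are negative. Let $\omega_a$ and $\omega_c$ be the unit vectors directed from $b$ to $a$ and to $c$. The vector $b$ is a positive combination of them, so $b\cdot(\omega_a+\omega_c)>0$. We may assume that $b\cdot\omega_a\ge|b\cdot\omega_c|$. Then $E(b,a)<0$ and \eqref{E2} show that $\omega_a$ is negative at $b$. By \eqref{second}, so is $\omega_c$.

Put $b'=(1-\eps)b$ with small $\eps>0$. By continuity, $E(b',a)<0$, $E(b',c)<0$, and the directions from $b'$ to $a$ and $c$ are negative at $b'$. The bracket in \eqref{E2} is affine in $\rho$, hence $E(b',\cdot)\le0$ on $[b',a]\cup[b',c]$.

Let $O$ be the part of the open triangle $ab'c$ where $E(b',\cdot)>0$. It does not contain $0$, so Lemma \ref{lrem} applies. But $b$ lies in the open triangle, and $E(b',b)>0$ because $3|b'|^2>1$. This is again a contradiction.
\end{proof}

\subsection{Cutting near a conical point}

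For $\xi\in\R^2$ put
$$
B_p(\xi)=f_{22}(p)\,\xi_1^2-2f_{12}(p)\,\xi_1\xi_2+f_{11}(p)\,\xi_2^2 .
$$
For a unit vector $\xi$ this is the second derivative of $f$ at $p$ in the direction orthogonal to $\xi$. In particular, $B$ has the same form in all orthonormal coordinates.

\begin{lemma}\label{lcut}
Let $r_0$ be a conical point and $K=K(x_0)$.

(a) Every side of $K$ is admissible.

(b) If $v$ is a concave Lipschitz function on $K$ that vanishes on $\pl K$, then
\begin{equation}\label{quad}
\int_KB_p(\nabla v(p))\,dp\le0 .
\end{equation}
\end{lemma}

\begin{proof}
Assume that $x_0=0$. Let $U\le u_0$ be a concave function on $\R^2$ that equals $u_0$ for $|x|\ge R$. For small $t>0$, the function $\min\{u(x),\,u(0)+tU(x/t)\}$ is a competitor, and it coincides with $u$ for $|x|\ge tR$. Put $u_t(x)=(u(tx)-u(0))/t$. Optimality gives
$$
\int_{|x|<R}f\big(\nabla\min\{u_t,U\}\big)\,dx\ge\int_{|x|<R}f(\nabla u_t)\,dx .
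$$
As $t\to0$, the concave functions $u_t$ and $\min\{u_t,U\}$ converge to $u_0$ and $U$. Therefore
\begin{equation}\label{blow}
\int_{|x|<R}f(\nabla U)\,dx\ge\int_{|x|<R}f(\nabla u_0)\,dx .
\end{equation}

(a) For $q\in\inter K$ take $U=\min\{u_0,\ q\cdot x-1\}$. The set $\{u_0>q\cdot x-1\}$ is convex and bounded. Let $\mu_q$ be the image of the normalized Lebesgue measure on this set under $\nabla u_0$. The measure $\mu_q$ is concentrated on the set of extreme points of $K$, which is closed since $K$ is planar. Its barycenter is $q$, by the divergence theorem, and $\int f\,d\mu_q\le f(q)$ by \eqref{blow}.

Let $q$ tend to a point $q_0$ of a side $[a,c]$. A weak partial limit of $\mu_q$ has barycenter $q_0$, so it is concentrated on this side, and hence on $\{a,c\}$. This gives condition (iii) of Lemma \ref{lseg}.

(b) Let $R$ exceed the Lipschitz constant of $v$, and put $U(x)=\min_{k\in K}(k\cdot x-v(k))$. Since $v\ge0$, we have $U\le u_0$. For $|x|\ge R$ and $k\in K$,
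$$
k\cdot x-u_0(x)\ge|x|\dist(k,\pl K)\ge v(k),
$$
so $U(x)=u_0(x)$. By the minimax theorem,
$$
W(p):=\max_{|x|\le R}\,(U(x)-p\cdot x)=\min_{k\in K}\,(R|k-p|-v(k)).
$$
This convex function equals $-v$ on $K$. Outside $K$ it equals $W_0(p)=R\dist(p,K)$, which is the analogous transform of $u_0$. The image of the Lebesgue measure on $\{|x|<R\}$ under $\nabla U$ is the Monge--Amp\`ere measure $\det D^2W$, and likewise for $u_0$ and $W_0$.

For smooth functions $w$ one has
$$
\det D^2w=\pl_{12}(w_1w_2)-\tfrac12\pl_{22}(w_1^2)-\tfrac12\pl_{11}(w_2^2).
$$
Apply this to mollifications of $W$ and $W_0$, which agree outside a fixed compact set. Multiply the difference by $f$ and integrate by parts. Monge--Amp\`ere measures converge weakly and gradients converge boundedly almost everywhere, so in the limit
$$
\int_{|x|<R}\big(f(\nabla U)-f(\nabla u_0)\big)dx=-\frac12\int_{\R^2}\big(B_p(\nabla W)-B_p(\nabla W_0)\big)dp=-\frac12\int_KB_p(\nabla v)\,dp .
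$$
Now \eqref{quad} follows from \eqref{blow}.
\end{proof}

In the next two lemmas $K$ is as in Lemma \ref{lcut}. The letters $C$ and $c_0$ denote positive constants independent of the parameters of the test functions.

\begin{lemma}\label{lpos}
Suppose that at each point of an open arc of $\pl K$ all lines of support have positive direction. Then this arc contains at most one extreme point of $K$.
\end{lemma}

\begin{proof}
Otherwise consider the subarc between two extreme points. It contains no segment. Indeed, a segment would extend to a side contained in the subarc, and by Lemmas \ref{lcut}(a) and \ref{lseg} the direction of a side is negative somewhere.

Choose a closed nondegenerate arc $J$ inside this subarc. Each line of support at a point of $J$ meets $K$ only at that point. For $p\in K$ let $d_1(p)$ be the least distance from $p$ to a line of support at a point of $J$. Define $d_2(p)$ in the same way, using the closure of $\pl K\setminus J$. Both functions are concave and 1-Lipschitz, and $d_2>0$ at the interior points of $J$.

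The function $v=\min\{kd_1,d_2\}$ vanishes on $\pl K$. Since $d_1\le\dist(\cdot,J)$, the set $A_k=\{kd_1<d_2\}$ has area at least $c_0/k$ for large $k$. At almost every $p\in A_k$ we have $\nabla v=kn$, where $n$ is the unit normal to a line of support at some point $p'\in J$, and $p$ is within $C/k$ of that line. By compactness, $|p-p'|\to0$ uniformly as $k\to\infty$. Hence $B_p(n)\ge c_0$ for large $k$.

Outside $A_k$ we have $|\nabla v|\le1$ almost everywhere. So the integral in \eqref{quad} is at least $c_0^2k-C$, which is impossible.
\end{proof}

Arcs with null tangents are more delicate, because the leading term of the previous argument vanishes on them. We use a test function that is asymmetric on many scales at once.

\begin{lemma}\label{lnull}
The set $Z$ of points of $\pl K$ that are not corners and at which the tangent has null direction has zero length.
\end{lemma}

\begin{proof}
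Suppose not. A convex curve has a second derivative almost everywhere, so it has one at some point $b\in Z$ that is not isolated in $Z$.

\emph{Step 1. Coordinates.} Take orthonormal coordinates $(s,y)$ centered at $b$ such that near $b$ the set $K$ is given by $y\ge\gamma(s)$, with
$$
\gamma(s)=\kappa s^2/2+o(s^2),\qquad\gamma'(s)=\kappa s+o(s),\qquad\kappa\ge0 .
$$
Put $\alpha=f_{sss}(b)$ and $\beta=f_{sy}(b)$. On $Z$ we have $f_{ss}+2f_{sy}\gamma'+f_{yy}\gamma'^2=0$. Dividing by $s$ and letting $s\to0$ along $Z$, we get $\alpha+2\beta\kappa=0$. The zeros of the second derivative of $f$ along a line are simple, so $\alpha\ne0$. Hence $\kappa>0$ and $\beta\ne0$. Reversing the $s$-axis if necessary, we assume that $\beta>0$. Throughout $K$,
\begin{equation}\label{coef}
|s|\le C\sqrt y,\qquad f_{sy}=\beta+O(\sqrt y),\qquad f_{ss}=-2\beta\kappa s+O(y).
\end{equation}

\emph{Step 2. The test function.} Let $\eps>0$ be small. To each line of support of $K$ assign the affine function $\lambda$ that vanishes on it and equals 1 at $(0,\eps)$. Let $v_+$ be the minimum of these functions over the lines whose outward normal has nonnegative $s$-component. Define $v_-$ in the same way with nonpositive $s$-component. Then
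$$
v=\min\{2v_+,\,v_-\}
$$
is concave and Lipschitz on $K$ and vanishes on $\pl K$.

For the lower line of support with slope $k$, $|k|\le1$, we have
\begin{equation}\label{lam}
\lambda=1+\frac{y-ks-\eps}{\eps+g(k)},\qquad g(k)=\max_{(s,y)\in K}(ks-y).
\end{equation}
Here $g(k)=k^2/(2\kappa)+o(k^2)$ as $k\to0$, and $c_0k^2\le g(k)\le Ck^2$. All the other lines of support stay at a positive distance from $b$, since $b$ is not a corner. For them $|\nabla\lambda|\le C$. In particular, $v\le C$ on $K$.

If a function \eqref{lam} realizes the minimum defining $v$ at $(s,y)\in K$, then $\lambda\le C$ there. This gives $y\le C|k|\sqrt y+C(\eps+k^2)$, and hence $\eps+y\le C(\eps+k^2)$. Whichever line realizes the minimum, it follows that almost everywhere
\begin{equation}\label{bounds}
|v_s|\le C(\eps+y)^{-1/2},\quad|v_y|\le C(\eps+y)^{-1},\quad|B_p(\nabla v)|\le C(\eps+y)^{-3/2}.
\end{equation}
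Let $I(h,\eps)$ be the integral of $B_p(\nabla v)$ over the layer $K\cap\{h<y<2h\}$. By \eqref{coef} and \eqref{bounds}, $|I(h,\eps)|\le C$ for all $h$. The integral over $K\cap\{y<\eps\}$ is bounded as well.

\emph{Step 3. The limit in one layer.} Let $h\to0$ and $\eps/h\to0$, and substitute $s=\sqrt h\,\sigma$, $y=h\eta$, $k=\sqrt h\,\tau$. The set $K$ converges to $\{\eta\ge\kappa\sigma^2/2\}$. At a fixed interior point of this set, \eqref{lam} converges to $1+2\kappa(\eta-\tau\sigma)/\tau^2$, uniformly on compact sets of $\tau\ne0$. It is large for small $|\tau|$ and within $C/|\tau|$ of 1 for large $|\tau|$. The functions of the remaining lines tend to 1.

Put $\zeta=\kappa\sigma^2/(2\eta)$. Minimizing in $\tau$, we find that $v_\pm$ converges to $1-\zeta$ where $\pm\sigma>0$, and to 1 elsewhere. Thus $v$ converges to
$$
V=1-\zeta\quad(\sigma\le0),\qquad V=\min\{1,\,2-2\zeta\}\quad(\sigma\ge0).
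$$
By concavity the gradients of the rescaled functions converge almost everywhere, and by \eqref{bounds} they are uniformly bounded for $1<\eta<2$. Using \eqref{coef}, we obtain
$$
I(h,\eps)\to-2\beta\int_1^2\!\!\int_{\{\zeta<1\}}V_\eta\,(V_\sigma+\kappa\sigma V_\eta)\,d\sigma\,d\eta .
$$
If $V=\Phi(\zeta)$, then $-V_\eta(V_\sigma+\kappa\sigma V_\eta)=\Phi'(\zeta)^2\,\zeta(1-\zeta)\,\zeta_\sigma/\eta$. So the limit equals
$$
2\beta\ln2\,\Big(4\int_{1/2}^1\zeta(1-\zeta)\,d\zeta-\int_0^1\zeta(1-\zeta)\,d\zeta\Big)=\frac{\beta\ln2}3>0 .
$$

Consequently there is $\delta>0$ such that $I(h,\eps)\ge c_0$ whenever $\eps/\delta\le h\le\delta$. Sum over the layers with $h=2^j\eps$, $j\ge0$. The number of nonempty layers outside this range is bounded, while the number inside it tends to infinity as $\eps\to0$. Hence $\int_KB_p(\nabla v)\,dp\to+\infty$, contrary to \eqref{quad}.
\end{proof}

\section{Proof of Theorem \ref{t1}}

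\textbf{(a)} The inequalities \eqref{Pl} hold by Lemma \ref{lcut}(a). The ends of a side are extreme points of $K$, so they lie in $G$, and the condition on the normals is \eqref{slope}.

\medskip
\textbf{(b)} First, $0\notin\inter K$. Otherwise $u(x)\le M-c_0|x-x_0|$, and the set $\{u>M-t\}$ has area $O(t^2)$. The function $\lambda\mapsto F(\lambda u)$ has a negative derivative at $\lambda=1$. So the competitor $\frac M{M-t}\min\{u,M-t\}$ would have smaller resistance for small $t>0$.

It follows that the rays from $0$ that meet $\inter K$ fill an open angle of size at most $\pi$. Each of them meets $K$ in a segment. The far ends of these segments form an open arc $\Gamma\subset\pl K$. If $0\notin K$, the near ends form another open arc $\Gamma_0$. Descending edges correspond to the sides contained in $\overline\Gamma$, and ascending edges to the sides contained in $\overline{\Gamma}_0$.

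A side that lies on a line through $0$ must contain $0$. Otherwise $\theta=0$, and by \eqref{slope} the angles $\vphi_1,\vphi_2$ have the same sign and absolute values at least $\pi/4$, which violates \eqref{Pl}.

Let $u(x_0)=M$. Then $0\in\pl K$, and no edge ascends. By \eqref{slope}, $K$ has no extreme points with $0<|p|<1$. So $0$ is either an interior point of a side or the common end of two sides. This gives one or two horizontal edges.

Let $u(x_0)<M$. Then $0\notin K$, so there are no horizontal edges. It remains to show that $\Gamma_0$ is a segment. Suppose that it contains an extreme point $b$, and let $\omega_1,\omega_2$ be the unit one-sided tangent vectors of $\pl K$ issuing from $b$. The vector $b$ points into $\inter K$, so its angles with $\omega_1$ and $\omega_2$ add up to at most $\pi$. We may therefore assume that $b\cdot\omega_1\ge|b\cdot\omega_2|$.

We claim that $\omega_1$ is negative at $b$. Suppose not; then $b\cdot\omega_1>0$. Move along $\Gamma_0$ from $b$ in the direction $\omega_1$, orienting the plane so that the polar angle increases. Then $K$ stays on the right, and the polar angle of the tangent vector does not increase. Hence the acute angle $\psi$ between the radius vector and the line of support strictly decreases, while $|p|$ increases. By \eqref{second}, the sign of a direction is that of $|p|^2(4\cos^2\psi-1)-1$. So all lines of support beyond $b$ have positive direction. By Lemma \ref{lpos}, this part of $\Gamma_0$ begins with a side issuing from $b$. The last claim of Lemma \ref{lseg} then says that $\omega_1$ is negative at $b$, a contradiction.

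Thus $\omega_1$ is negative, and by \eqref{second} so is $\omega_2$. By \eqref{E2}, $E(b,q)<0$ for all $q\in\pl K\setminus\{b\}$ close to $b$. Take two such points $a$ and $c$, one on each side of $b$. The segment $[a,c]$ crosses the line $\R b$ at $tb$, with $t\ge1$ because $b\in\Gamma_0$, and $t\ne1$ because $b$ is extreme. This contradicts Lemma \ref{lthree}(b).

\medskip
\textbf{(c)} Order $\overline\Gamma$ by the polar angle. Let $b\in\Gamma$ be an extreme point. The line $\R b$ divides the rest of $K$ into two parts: $K^-(b)$, containing the points of $\overline\Gamma$ before $b$, and $K^+(b)$, containing those after $b$.

For $a\in K^-(b)$ and $c\in K^+(b)$, the segment $[a,c]$ crosses $\R b$ at a point $tb\in K$. We have $0\le t\le1$ by the definition of $\Gamma$, and $t\ne1$ since $b$ is extreme. By Lemma \ref{lthree}(a), $a\preceq b$ or $c\preceq b$. As $a$ and $c$ are arbitrary, $b$ is of at least one of the following two types:
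\begin{equation}\label{types}
(-)\quad q\preceq b\ \text{ for all }q\in K^-(b);\qquad\qquad(+)\quad q\preceq b\ \text{ for all }q\in K^+(b).
\end{equation}

Let $[p,q]\subset\overline\Gamma$ be a side, with $p$ before $q$. If $q\in\Gamma$ is of type $(-)$, then $E(q,p)\ge0$. Since the side is admissible, Lemma \ref{lseg} shows that it is critical. The same is true if $p\in\Gamma$ is of type $(+)$.

Suppose that there are two noncritical sides, $[p,q]$ before $[p',q']$. Then $q$ and $p'$ lie in $\Gamma$. The point $q$ is of type $(+)$ only, and $p'$ is of type $(-)$ only. So they are distinct, and $q$ comes before $p'$. Hence $p'\preceq q$ and $q\preceq p'$. By Lemma \ref{lloop}(a), $|p'|<|q|<|p'|$, which is absurd.

\medskip
\textbf{(d)} By the proof of (b), at most three extreme points of $K$ lie outside $\Gamma$, namely the ends of $\Gamma$ and possibly $0$. Let $Z'$ be the set of extreme points in $\Gamma$ that are not corners, and let $b\in Z'$.

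The tangent at $b$ cannot have negative direction. Otherwise $E(b,q)<0$ for all nearby $q\in\pl K\setminus\{b\}$, contrary to \eqref{types}. Nor can it have positive direction. Indeed, $b$ is a limit of other extreme points, and the lines of support near $b$ are close to the tangent at $b$, so this would contradict Lemma \ref{lpos}. Thus $Z'\subset Z$, and $Z'$ has zero length by Lemma \ref{lnull}.

For $|p|\ge1$ there are exactly two null lines through $p$, and by \eqref{second} their directions depend smoothly on $p$. Hence the normals to $\pl K$ at the points of $Z'$ form a null subset of the unit circle. Every unit vector is an inward normal at some extreme point of $K$. So almost every unit vector is an inward normal at a corner. This means that the projections of the faces of $T$ cover almost all of the $x$-plane, which proves (d).

\medskip
\textbf{(e)} The set of corners is at most countable, so by the proof of (d) the extreme points of $K$ form a set of zero length. Thus the sides fill $\overline\Gamma$ up to zero length.

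If none of them is critical, then by (c) $\overline\Gamma$ is a single side $[a,c]$. Since $K$ has interior points, the proof of (b) leaves only one possibility: $K$ is the triangle with vertices $0,a,c$. In particular, $u(x_0)=M$. The side $[0,a]$ is admissible, and $E(a,0)\le0$ means $|a|\le1$ by \eqref{E1}. So $|a|=1$ by \eqref{slope}, and in the same way $|c|=1$. Theorem \ref{t1} is proved. \qed

\section{Proofs of Theorem \ref{t2} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{t2}]
(a) The segment $[a,c]$ crosses the line $\R b$ at $tb$ with $t>0$. We have $t\ne1$, because no point of $(a,c)$ is a gradient at a regular point. By Lemma \ref{lthree}, $E(b,a)\ge0$ or $E(b,c)\ge0$. By \eqref{E1}, this is \eqref{three}.

(b) Let the edge correspond to the side $[a,c]$ with inward unit normal $n$. At a ridge point, $K=[a,c]$ and $n$ is either of the two normals. The side is admissible, by Lemma \ref{lcut}(a) at a conical point and by Theorem A at a ridge point. So Lemma \ref{lgap} gives
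\begin{equation}\label{ends}
G\cap[a,c]=\{a,c\}.
\end{equation}

Assume that $x_0=0$, and extend $u$ from a small disc about $0$ to a finite concave function on the plane. Let $m=(a+c)/2$. For $t\ge0$ let $x(t)$ be the maximum point of
$$
u(x)-(m-tn)\cdot x-|x|^2/2 .
$$
Then $x(0)=0$ and $p(t):=m-tn+x(t)\in K(x(t))$. By \eqref{mono}, the map $x(t)$ is 1-Lipschitz. So $x(t)$ stays in the disc for small $t$, and $|p(t)-m|\le2t$. For $t>0$ we have $x(t)\ne0$, because $m-tn\notin K$.

Apply \eqref{mono} to $p(t)\in K(x(t))$ and to the points $m,a,c\in K(0)$. This gives
$$
|x(t)|^2\le t\,n\cdot x(t),\qquad|(c-a)\cdot x(t)|\le4t\,|x(t)| .
$$
Therefore $x(t)/|x(t)|\to n$ as $t\to0$. Hence the curve $(x(t),u(x(t)))$ is tangent to the given edge at $r_0$.

Let $p$ be a limit of points of $K(x(t))$ along a sequence $t\to0$. Then $p\in K$, and $(p-m)\cdot n\le0$ by \eqref{mono}. So $p\in[a,c]$. The extreme points of $K(x(t))$ lie in the closed set $G$, so by \eqref{ends} they can accumulate only at $a$ and $c$. Their convex hull contains $p(t)$, which tends to $m$. Hence for small $t$ there are extreme points close to $a$ and extreme points close to $c$. Thus $K(x(t))\to[a,c]$ in the Hausdorff metric, and $x(t)$ is singular for all small $t$.

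The interiors of the sets $K(x)$ are pairwise disjoint, so there are at most countably many conical points. Every initial arc of our curve is uncountable, so it contains ridge points. The convergence of their dihedral angles is the convergence $K(x(t))\to[a,c]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorem \ref{t1}(e), a conical point below the top level has a critical edge. By Theorem \ref{t2}(b), the dihedral angle of this edge is a limit of dihedral angles at ridge points below the top level. So $\vphi_1=-\vphi_2$ for this edge too. But then $2\vphi_1+\vphi_2=\vphi_1<\pi/2$ and $\vphi_1+2\vphi_2=\vphi_2>-\pi/2$, so the edge is not critical.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} P. Albano and P. Cannarsa. \emph{Structural properties of singularities of semiconcave functions}. Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) {\bf 28}, 719--740 (1999).

\bibitem{BrFK} F. Brock, V. Ferone and B. Kawohl. \emph{A symmetry problem in the calculus of variations}. Calc. Var. {\bf 4}, 593--599 (1996).

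\bibitem{BFK} G. Buttazzo, V. Ferone and B. Kawohl. \emph{Minimum problems over sets of concave functions and related questions}. Math. Nachr. {\bf 173}, 71--89 (1995).

\bibitem{BK} G. Buttazzo and B. Kawohl. \emph{On Newton's problem of minimal resistance}. Math. Intell. {\bf 15}, 7--12 (1993).

\bibitem{LP} T. Lachand-Robert and M. A. Peletier. \emph{An example of non-convex minimization and an application to Newton's problem of the body of least resistance}. Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire {\bf 18}, 179--198 (2001).

\bibitem{LWZ} L. Lokutsievskiy, G. Wachsmuth and M. Zelikin. \emph{Non-optimality of conical parts for Newton's problem of minimal resistance in the class of convex bodies and the limiting case of infinite height}. arXiv:2009.12128.

\bibitem{LZ} L. V. Lokutsievskiy and M. I. Zelikin. \emph{Hessian measures in the aerodynamic Newton problem}. arXiv:1709.00241.

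\bibitem{Pgen} A. Plakhov. \emph{On generalized Newton's aerodynamic problem}. Trudy Moskov. Mat. Obshch. {\bf 82}, 217--226 (2021).

\bibitem{Pdef} A. Plakhov. \emph{A solution to Newton's least resistance problem is uniquely defined by its singular set}. arXiv:2109.14207.

\bibitem{P} A. Plakhov. \emph{On the structure of singular points of a solution to Newton's least resistance problem}. arXiv:2203.14235.

\bibitem{Ploc} A. Plakhov. \emph{Local structure of convex surfaces near regular and conical points}. arXiv:2206.10248.

\bibitem{PP} A. Plakhov and V. Protasov. \emph{Local minima in Newton's aerodynamical problem and inequalities between norms of partial derivatives}. arXiv:2405.05415.

\bibitem{R} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press (1970).

\bibitem{W} G. Wachsmuth. \emph{The numerical solution of Newton's problem of least resistance}. Math. Program. A {\bf 147}, 331--350 (2014).

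\end{thebibliography}

\end{document}
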